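# A SHARP THRESHOLD FOR IMPLICIT COMPLEMENTARITY PROBLEMS UNDER SEPARATE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on implicit complementarity problems often place one hypothesis on each of the two functions. We determine when such a pair of hypotheses can guarantee a unique solution. A hypothesis is modelled by a class of P-matrices, the admissible Jacobians, which is closed under direct sums and permutations of the coordinates and contains a $1\times1$ matrix and a nondiagonal matrix. Convexity is not assumed. To two classes we attach a number $\kappa$, the least product of their $\ell_q$-gains over $1\le q\le\infty$. If $\kappa<1$, every affine problem has a unique solution, and for rational data an unconstrained differentiable penalty method finds it in polynomial time. If $\kappa>1$, some affine problem has two solutions. For classes that are open in a dimension-independent sense, uniqueness holds exactly when $\kappa\le1$. If such classes are also invariant under sign changes and have dense rational members, deciding solvability is NP-hard whenever $\kappa>1$.

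**Key words.** implicit complementarity problems, P-matrices, differentiable penalty method, small-gain condition, computational complexity

**AMS subject classifications.** 90C33, 65K15, 90C60, 15A60

## 1. Introduction

Given continuously differentiable $H,F:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for a point $x$ with

$$H(x)\le0,\quad F(x)\le0,\quad \langle H(x),F(x)\rangle=0. \tag{1.1}$$

We call the problem *affine* when $H(x)=Ax+a$ and $F(x)=Bx+b$. The case $H(x)=x$ with $F$ affine is the linear complementarity problem (LCP).

Tian, Li and Yang [16] approximate (1.1) by the differentiable equations

$$\mathcal G(x,\rho):=\rho H(x)\circ F(x)+[H(x)]_+^{1+\frac1p}+[F(x)]_+^{1+\frac1p}=0, \tag{1.2}$$

where $\rho>0$ and $p\ge1$. Their conclusions about (1.1) rest on *separate* hypotheses: each of $H$ and $F$ is a uniform $\xi$-P-function, or each is monotone. Such hypotheses are attractive because they can be checked without knowing how the two functions interact. However, Example 2.1 below shows that even strong monotonicity of both functions does not give uniqueness. This raises the question of which separate hypotheses do.

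The known conditions are of two kinds. Joint conditions involve both Jacobians at once. They include the row $\mathcal W$-property studied by Sznajder and Gowda [15] and the regularity assumptions used with merit functions in [8, 9]. Separate conditions are of contraction type and go back to Pang [14]. For quasi-variational inequalities with a moving set, Nesterov and Scrimali [12] gave such a condition in terms of Euclidean constants. Wachsmuth [18] improved it for gradient maps and showed by planar examples that both conditions are sharp. These results concern particular hypotheses, and we know of no characterization that applies to arbitrary ones.

We give such a characterization. The $\ell_q$-gain of a P-matrix $A$ is $\max_S\|A_{SS}^{-1}A_{S\bar S}\|_q$. For two classes of P-matrices in the sense of Definition 2.1, let $\kappa$ be the minimum over $q\in[1,\infty]$ of the product of their gains. We prove the following.

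- If $\kappa>1$, some affine problem with matrices from the two classes has two solutions (Theorem 2.8). For open classes, all affine problems are uniquely solvable if and only if $\kappa\le1$ (Theorem 2.9).
- If $\kappa<1$, or if the classes are open and $\kappa=1$, all roots of (1.2) converge to the solution at the rate $\mathcal O(\rho^p)$, provided the Jacobians stay in compact subsets of the classes (Theorem 3.1).
- If $\kappa<1$, rational affine problems are solved exactly in polynomial time by Newton steps on differentiable penalized equations (Corollary 3.5).
- If $\kappa>1$ and the classes are open, sign invariant and have dense rational members, solvability of affine problems is NP-hard (Theorem 4.1).

The first statement is the main one. It says that every open pair of separate hypotheses that guarantees uniqueness implies a small-gain condition in a single $\ell_q$-norm. Every exponent $q$ is needed (Example 2.2). We do not determine the computational complexity at $\kappa=1$.

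Several ideas come from elsewhere. Sufficiency of the gain condition is a small-gain or block dominance argument [7, 19]. The emergence of $\ell_q$ from symmetry is familiar from Krivine's theorem [11] and from [1], and we use a common eigenvector argument in the style of Krein and Rutman [10]. The analysis of Newton steps for exponentials in the maximum norm follows an idea used for matrix scaling [3]. In our algorithm the gain plays a role like that of the condition number of Vavasis and Ye [17]; see [5] for LCP algorithms governed by the handicap instead. NP-completeness of the unrestricted LCP is due to Chung [2].

Section 2 contains the characterization. Section 3 treats the penalty methods. Section 4 proves hardness and computes $\kappa$ for the usual monotonicity assumptions.

**Notation.** We write $\|\cdot\|_q$ for the $\ell_q$-norm and its operator norm, $\circ$ for the Hadamard product, $e$ for the vector of ones, and $\bar S$ for the complement of an index set $S$. The direct sum of $N$ copies of $A$ is $A^{\oplus N}$. A *P-matrix* has positive principal minors. Equivalently, every $v\ne0$ has an index with $v_i(Av)_i>0$ [4, Section 3.3]. A *mixture* of $A$ and $B$ is a matrix $DA+(I-D)B$ with $D$ diagonal and $0\le D_{ii}\le1$. It is *pure* if every $D_{ii}$ is $0$ or $1$.

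## 2. Separate Hypotheses and Their Gains

A hypothesis should survive renumbering the variables and placing two systems side by side. This motivates the first definition.

**Definition 2.1.** A *class* is a set $\mathcal A$ of P-matrices, of varying orders, such that

- $A\oplus A'\in\mathcal A$ and $P^TAP\in\mathcal A$ whenever $A,A'\in\mathcal A$ and $P$ is a permutation matrix;
- $\mathcal A$ contains a $1\times1$ matrix and a nondiagonal matrix.

The class is *open* if each $A\in\mathcal A$ has a $\delta>0$ such that $A^{\oplus N}+E\in\mathcal A$ for all $N\ge1$ and all symmetric $E$ with $\sum_{i,j}|E_{ij}|\le\delta$.

The restriction to P-matrices is forced by uniqueness once the other hypothesis admits a positive multiple of the identity. If one hypothesis admits only diagonal P-matrices, affine problems reduce to P-matrix LCPs, which are uniquely solvable. Only symmetric perturbations are required for openness, so hypotheses on gradient maps are covered.

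**Definition 2.2.** For $q\in[1,\infty]$, the *gain* of a P-matrix $A$ is

$$g_q(A):=\max_S\|A_{SS}^{-1}A_{S\bar S}\|_q,$$

where $S$ runs over the nonempty proper index sets, and $g_q(A):=0$ in order one. For classes, put

$$g_q(\mathcal A):=\sup_{A\in\mathcal A}g_q(A)\in(0,\infty],\qquad \kappa(\mathcal A,\mathcal B):=\min_{1\le q\le\infty}g_q(\mathcal A)\,g_q(\mathcal B).$$

The minimum exists because the product is a supremum of continuous functions of $1/q\in[0,1]$.

**Example 2.1.** Let

$$H(x)=\begin{pmatrix}1&-2\\2&1\end{pmatrix}x-\begin{pmatrix}0\\3\end{pmatrix},\qquad F(x)=\begin{pmatrix}1&2\\-2&1\end{pmatrix}x-\begin{pmatrix}3\\0\end{pmatrix}.$$

Both functions are strongly monotone, hence uniform P-functions. Both $(0,0)^T$ and $(1,1)^T$ solve (1.1), and therefore solve (1.2) for every $\rho$. So the estimate of [16, Theorem 2.8] needs a further assumption.

Given a P-matrix $A$ and $v\ne0$, call an index $i$ *kept* if $v_i(Av)_i>0$, and *reversed* if $v_i\ne0$ and $v_i(Av)_i\le0$. Write $v=v^{\rm k}+v^{\rm r}$ for the corresponding splitting. Note that $v^{\rm k}\ne0$.

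**Lemma 2.3.** *For every P-matrix $A$ and $q\in[1,\infty]$,*

$$g_q(A)=\max_{v\ne0}\frac{\|v^{\rm r}\|_q}{\|v^{\rm k}\|_q}. \tag{2.1}$$

*For $q=1$, the maximum is attained at a vector with exactly one kept index.*

*Proof.* The case of order one is clear. Given $S$ and $v_{\bar S}\neq0$, put $v_S=-A_{SS}^{-1}A_{S\bar S}v_{\bar S}$. No index of $S$ is kept, so the ratio in (2.1) is at least $\|v_S\|_q/\|v_{\bar S}\|_q$. A suitable choice makes this equal to $g_q(A)$. For $q=1$ we may take $v_{\bar S}$ to be a coordinate vector.

Conversely, let $S\neq\emptyset$ be the set of reversed indices of some $v$. Then $(Av)_S=-\Lambda v_S$ for a nonnegative diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$, so

$$v_S=-(A_{SS}+\Lambda)^{-1}A_{S\bar S}v_{\bar S}.$$

We have

$$\det(A_{SS}+\Lambda)=\sum_{U\subseteq S}\det A_{UU}\prod_{i\in S\setminus U}\lambda_i,$$

with nonnegative terms. Differentiating in the entries of $A_{SS}$ gives the same expansion for the adjugate. Hence $(A_{SS}+\Lambda)^{-1}$ is a convex combination of the matrices $A_{UU}^{-1}$ padded with zeros, where $U=\emptyset$ gives the zero matrix. Each vector $A_{UU}^{-1}A_{U\bar S}v_{\bar S}$ has norm at most $g_q(A)\|v_{\bar S}\|_q$. The same bound therefore holds for $v_S$. ∎

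We say that P-matrices $A,B$ of equal order *clash* if $Av\circ Bv\le0$ for some $v\ne0$. Equivalently, some mixture of them is singular.

**Lemma 2.4.** *Let $A,B$ be P-matrices of equal order.*

(i) *If they clash, the affine problem has two solutions for some $a,b$.*

(ii) *If they do not clash, $BA^{-1}$ is a P-matrix and the affine problem has exactly one solution for all $a,b$.*

(iii) *If $g_q(A)g_q(B)<1$ for some $q$, they do not clash.*

*Proof.* (i) With $a=-[Av]_+$ and $b=-[Bv]_+$, both $0$ and $v$ are solutions.

(ii) The first claim is the sign characterization of P-matrices. The substitution $y=Ax+a$ then gives an LCP with a P-matrix, which is uniquely solvable [4, Section 3.3].

(iii) Suppose $Av\circ Bv\le0$ with $v\ne0$. An index kept by one matrix is reversed by the other. Marking the two splittings by subscripts, we obtain from Lemma 2.3

$$\|v^{\rm k}_A\|_q\le\|v^{\rm r}_B\|_q\le g_q(B)\|v^{\rm k}_B\|_q\le g_q(B)\|v^{\rm r}_A\|_q\le g_q(B)g_q(A)\|v^{\rm k}_A\|_q .$$

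This is impossible because $v_A^{\rm k}\ne0$. ∎

We now prove a converse of (iii) for classes $\mathcal A,\mathcal B$. The plan is to assemble a clash from many blocks. When this cannot be done, duality yields a weight on the magnitudes of the coordinates, and scale invariance lets us take that weight to be a power.

A *site* is an element of $\Omega:=(0,\infty)\times\{1,2\}$. An *$\mathcal A$-test* is a pair $(A,v)$ with $A\in\mathcal A$ and $v\ne0$. It places a charge $-1$ at $(|v_i|,1)$ for each reversed index, and a charge $+1$ at $(|v_i|,2)$ for each kept index. A *$\mathcal B$-test* is defined in the same way with the labels $1$ and $2$ exchanged.

A *weight* is a function $w:\Omega\to[0,\infty)$. It *satisfies* a test if the weighted sum of the charges is nonnegative. For the two kinds of test this means, respectively,

$$\sum_{i\text{ reversed}}w(|v_i|,1)\le\sum_{i\text{ kept}}w(|v_i|,2),\qquad \sum_{i\text{ reversed}}w(|v_i|,2)\le\sum_{i\text{ kept}}w(|v_i|,1). \tag{2.2}$$

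Some simple tests will be used repeatedly. Take $A\in\mathcal A$ with an off-diagonal entry $A_{ij}\ne0$, and put $a_0=|A_{ij}|/A_{ii}$. For $0<r\le a_0s$, let $v_j=s$ and $v_i=-r\operatorname{sgn}A_{ij}$, with all other entries zero. Then $i$ is reversed, so $j$ is kept. Define $b_0$ in the same way from $\mathcal B$. These tests read

$$w(r,1)\le w(s,2)\ \text{ if } r\le a_0s,\qquad w(r,2)\le w(s,1)\ \text{ if } r\le b_0s. \tag{2.3}$$

**Lemma 2.5.** *Suppose that a nonempty finite list of tests, with repetitions allowed, has nonpositive total charge at every site. Then some $A\in\mathcal A$ and $B\in\mathcal B$ clash.*

*Proof.* A test with a $1\times1$ matrix places a single charge $+1$ at any prescribed site. Adding such tests, we may assume that every total charge is zero. Next, accompany each test by a copy with $v$ replaced by $-v$. Let $(A,u)$ be the direct sum of the $\mathcal A$-tests and $(B,u')$ that of the $\mathcal B$-tests.

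For every real $r\ne0$, the reversed indices of $(A,u)$ with value $r$ are now as numerous as the kept indices of $(B,u')$ with value $r$. The same holds with the roles exchanged. Match these indices. For each zero entry of $u$, append to $B$ a $1\times1$ block with vector entry zero, and match the two indices. Treat the original zero entries of $u'$ in the same way.

Permute $B$ according to the matching. The two vectors become one vector $v\ne0$. Where $v_i\ne0$, one matrix keeps $i$ and the other reverses it. Where $v_i=0$, one of $(Av)_i$ and $(Bv)_i$ vanishes. Thus $Av\circ Bv\le0$. ∎

**Lemma 2.6.** *Suppose that no $A\in\mathcal A$ and $B\in\mathcal B$ clash, and that $g_\infty(\mathcal A)g_\infty(\mathcal B)>1$. Let $\mathcal W$ be the set of weights that satisfy all tests and have $w(1,1)=1$. Then $\mathcal W$ is nonempty, convex and compact in the product topology, and its members are everywhere positive.*

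*Proof.* Fix a site $\omega_0$. Call a finite set of tests *anchored* if there is a constant $K$ such that every weight satisfying these tests has $w(\omega)\le Kw(\omega_0)$ at every site they charge. Call a site *controlled* if it is $\omega_0$ or is charged by an anchored set.

Finite unions of anchored sets are anchored. So if all positively charged sites of a test are controlled, (2.2) shows that the test belongs to an anchored set. Its negatively charged sites are then controlled too.

We claim that every site is controlled. Applying (2.3) twice, starting from $\omega_0$, shows that $(r,1)$ and $(r,2)$ are controlled for all small $r$. By Lemma 2.3 and the assumption on the gains, there are an $\mathcal A$-test and a $\mathcal B$-test, both with $\|v^{\rm r}\|_\infty=1$, whose values $\alpha$ and $\beta$ of $\|v^{\rm k}\|_\infty$ satisfy $\alpha\beta<1$.

Suppose that all sites $(r,1)$ with $r\le R$ are controlled. Multiples of the $\mathcal B$-test show that all $(r,2)$ with $r\le R/\beta$ are controlled. Multiples of the $\mathcal A$-test then show that all $(r,1)$ with $r\le R/(\alpha\beta)$ are controlled. Repeating this proves the claim.

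Since $\omega_0$ was arbitrary, a weight that satisfies all tests and vanishes somewhere vanishes everywhere. This gives positivity. Now take $\omega_0=(1,1)$. For each other site $\omega$, fix an anchored set $\mathcal T_\omega$ charging it, with constant $K_\omega$. Put $\mathcal T_{\omega_0}=\emptyset$ and $K_{\omega_0}=1$. Then $\mathcal W$ is a closed convex subset of the compact set

$$\mathcal Q:=\{w:\ w(\omega_0)=1,\ 0\le w(\omega)\le K_\omega\text{ for all }\omega\}.$$

It remains to show that every nonempty finite set $\mathcal T$ of tests is satisfied by a member of $\mathcal Q$. Adjoin $\mathcal T_\omega$ for each site $\omega$ charged by $\mathcal T$. The result $\mathcal T'$ is anchored. Let $\Phi$ be its matrix of charges, with rows indexed by the charged sites and columns by the tests.

If $\Phi\lambda<0$ for some $\lambda\ge0$, we may take $\lambda$ integral, and Lemma 2.5 gives a clash. So by Ville's theorem of the alternative, $w^T\Phi\ge0$ for some nonzero $w\ge0$. Extend $w$ by zero. Since $\mathcal T'$ is anchored, $w(\omega_0)>0$. Normalize $w$, and set it to zero except at $\omega_0$ and at the sites charged by $\mathcal T$. The result lies in $\mathcal Q$ and satisfies $\mathcal T$. ∎

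**Lemma 2.7.** *Under the assumptions of Lemma 2.6, there are $q\in[0,\infty)$ and $c>0$ such that the weight $w(r,1)=r^q$, $w(r,2)=cr^q$ satisfies all tests.*

*Proof.* The vector of a test may be multiplied by any $t>0$. Hence

$$(T_tw)(r,j):=w(tr,j)/w(t,1)$$

defines a continuous map of $\mathcal W$ into itself. By Zorn's lemma, there is a minimal nonempty compact convex set $\mathcal W_0\subseteq\mathcal W$ that is invariant under all $T_t$.

Fix $t$. The Schauder–Tychonoff theorem gives a fixed point of $T_t$ in $\mathcal W_0$. So for some number $\chi(t)>0$, the set

$$\{w\in\mathcal W_0:\ w(tr,j)=\chi(t)w(r,j)\text{ for all }r,j\}$$

is nonempty. It is also compact, convex and invariant under every $T_s$, so it equals $\mathcal W_0$.

Take any $w\in\mathcal W_0$ and put $c=w(1,2)$. Then $w(r,1)=\chi(r)$, $w(r,2)=c\chi(r)$, and $\chi$ is multiplicative. By (2.3), $\chi(r)\le c$ for $r\le a_0$. Taking powers gives $\chi\le1$ on $(0,1)$. Thus $\chi$ is nondecreasing and multiplicative, so $\chi(r)=r^q$ with $q\ge0$. ∎

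**Theorem 2.8.** *Let $\mathcal A,\mathcal B$ be classes with $\kappa(\mathcal A,\mathcal B)>1$. Then some affine problem (1.1) with $A\in\mathcal A$ and $B\in\mathcal B$ has two solutions.*

*Proof.* Otherwise no pair clashes, by Lemma 2.4(i). Since $g_\infty(\mathcal A)g_\infty(\mathcal B)\ge\kappa>1$, Lemma 2.7 applies. For all $\mathcal A$-tests and all $\mathcal B$-tests, respectively, it gives

$$\sum_{i\text{ reversed}}|v_i|^q\le c\sum_{i\text{ kept}}|v_i|^q,\qquad \sum_{i\text{ reversed}}|v_i|^q\le c^{-1}\sum_{i\text{ kept}}|v_i|^q. \tag{2.4}$$

We derive a contradiction in each range of $q$.

(I) Let $q\ge1$. By Lemma 2.3, $g_q(\mathcal A)\le c^{1/q}$ and $g_q(\mathcal B)\le c^{-1/q}$. Hence $\kappa\le1$.

(II) Let $0<q<1$. For an $\mathcal A$-test with one kept index,

$$\|v^{\rm r}\|_1\le\Big(\sum_i|v^{\rm r}_i|^q\Big)^{1/q}\le c^{1/q}\|v^{\rm k}\|_1 .$$

The last part of Lemma 2.3 gives $g_1(\mathcal A)\le c^{1/q}$. Likewise $g_1(\mathcal B)\le c^{-1/q}$, so again $\kappa\le1$.

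(III) Let $q=0$. Then (2.3) forces $c=1$. By (2.4), a test with one kept index $j$ has at most one reversed index $i$, and then $A_{ii}|v_i|\le|A_{ij}||v_j|$. Hence $g_1(\mathcal A)$ is at most the supremum of the numbers $a_0$ available in (2.3). The same holds for $\mathcal B$ and $b_0$. Since $\kappa>1$, we can choose $a_0b_0>1$.

Take the first test in (2.3) with $(r,s)=(a_0,1)$ and the second with $(r,s)=(1,a_0)$. Their charges cancel, so Lemma 2.5 gives a clash. ∎

**Theorem 2.9.** *For open classes $\mathcal A,\mathcal B$, the following are equivalent.*

(a) *Every affine problem with $A\in\mathcal A$ and $B\in\mathcal B$ has at most one solution.*

(b) *Every such problem has exactly one solution.*

(c) $\kappa(\mathcal A,\mathcal B)\le1$.

(d) *There is one $q\in[1,\infty]$ such that $g_q(A)g_q(B)<1$ for all $A\in\mathcal A$ and $B\in\mathcal B$.*

*Proof.* Lemma 2.4 gives (d)⇒(b), the implication (b)⇒(a) is trivial, and Theorem 2.8 gives (a)⇒(c).

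For (c)⇒(d), it suffices to show that $g_q(A)<g_q(\mathcal A)$ for each $A\in\mathcal A$. We may assume $g_q(A)>0$. Let $v$ attain (2.1), and take $\varepsilon>0$ with $A-\varepsilon I\in\mathcal A$. At every reversed index, $v_i((A-\varepsilon I)v)_i<0$. These strict inequalities persist for the vector $v^{\rm k}+(1+t)v^{\rm r}$ with small $t>0$. Hence $g_q(A-\varepsilon I)\ge(1+t)g_q(A)$. ∎

In particular, an open class can serve as the hypothesis on both $H$ and $F$ exactly when, for some $q$, all its members have $g_q(A)<1$.

**Example 2.2.** No exponent can be omitted from the definition of $\kappa$. Let

$$A=\begin{pmatrix}1&-u^T\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\-z&I\end{pmatrix},\qquad z=(1,2)^T .$$

The classes generated by these matrices and the $1\times1$ identity have gains $\|u\|_{q'}$ and $\|z\|_q$, where $1/q+1/q'=1$. Take $u=(1,2^{r-1})^T/(1+2^r)$ if $1\le r<\infty$, and $u=(0,\frac12)^T$ if $r=\infty$. By Hölder's inequality, the product of the gains is at least $u^Tz=1$, with equality only at $q=r$.

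## 3. Numerical Method

We first show that the gain condition supplies the conclusions sought in [16]. We then give a penalty method with a polynomial bound for affine problems.

### 3.1. Convergence Analysis

Once clashes are excluded, the argument is a standard use of nonsingular mixtures; compare [9]. We need Hadamard's theorem [13, Theorem 5.3.10]: a $C^1$ map $G:\mathbb R^n\to\mathbb R^n$ with $\|\nabla G(x)^{-1}\|\le1/\mu$ for all $x$ is a bijection. Its inverse is then $1/\mu$-Lipschitz.

**Theorem 3.1.** *Let $\mathcal A,\mathcal B$ be classes with $\kappa<1$, or open classes with $\kappa\le1$. Suppose that $\nabla H(x)$ and $\nabla F(x)$, $x\in\mathbb R^n$, stay in compact subsets of $\mathcal A$ and $\mathcal B$, respectively. Then the following hold.*

(i) *Problem (1.1) has exactly one solution $x^*$.*

(ii) *There are constants $C_1,C_2$, independent of $\rho$ and $p$, such that every root $x^\rho$ of (1.2) satisfies $\|x^\rho-x^*\|_2\le C_1(C_2\rho)^p$.*

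(iii) *The only stationary point of $\frac12\|\mathcal G(\cdot,\rho)\|_2^2$ with $H\le0$ and $F\le0$ is $x^*$.*

*Proof.* By Lemma 2.4, Theorem 2.9 and compactness, all mixtures of $\nabla H(x)$ and $\nabla F(x)$ have inverses of norm at most some $1/\mu$. Put $G_D=DH+(I-D)F$. For every diagonal $D$ with entries in $[0,1]$, Hadamard's theorem gives

$$\|G_D(x)-G_D(y)\|_2\ge\mu\|x-y\|_2. \tag{3.1}$$

(i) Let $\mathcal R=\max\{H,F\}$, whose zeros are the solutions of (1.1). For given $x,y$, there is a $D$ with $\mathcal R(x)-\mathcal R(y)=G_D(x)-G_D(y)$. So $\mathcal R$ also satisfies (3.1). It is therefore injective with closed image. The image is open by invariance of domain, so $\mathcal R$ is a bijection.

(ii) At a root of (1.2) we have $H\circ F\le0$, so $G_D(x^\rho)=0$ for some $D$. By (3.1) with $y=0$, all roots lie in one ball. Let $C_2$ bound $\|H\|_\infty$ and $\|F\|_\infty$ on it. If $H_i(x^\rho)>0$, then (1.2) gives $H_i^{1/p}\le\rho|F_i|$, and symmetrically for $F_i$. Thus $0\le\mathcal R_i(x^\rho)\le(C_2\rho)^p$. The claim follows with $C_1=\sqrt n/\mu$.

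(iii) At such a point, $\nabla H^Ty+\nabla F^Tz=0$, where $y_i=H_iF_i^2\le0$ and $z_i=H_i^2F_i\le0$. Choose $D$ with $y=D(y+z)$. The transpose of the corresponding mixture annihilates $y+z$. Hence $y=z=0$, and so $H\circ F=0$. ∎

### 3.2. A Polynomial-Time Penalty Method

Below the threshold, one of the two gains is less than one. This lets us pass to an LCP whose matrix has polynomially bounded gain, although it may be nearly singular.

**Lemma 3.2.** *Let $A,B$ be P-matrices of order $n$ with $g_q(A)\le\alpha<1$, $g_q(B)\le\beta$ and $\alpha\beta<1$. Suppose that $A$ has unit diagonal. Then $M=BA^{-1}$ is a P-matrix and*

$$g_\infty(M)\le\frac{n^2\max\{1,\beta\}}{(1-\alpha)(1-\alpha\beta)}.$$

*Proof.* The first claim is Lemma 2.4. Taking $S=\{i\}$ in Definition 2.2 shows that all entries of $A$ have modulus at most one.

Let $u$ be column $j$ of $A_{SS}^{-1}$, padded with zeros. Its only possible kept index is $j$. Hence $u_j>0$ and $\|u^{\rm r}\|_q\le\alpha u_j$. Row $j$ gives

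$$1=(Au)_j\ge u_j-\alpha\|u^{\rm r}\|_q\ge(1-\alpha^2)u_j .$$

Therefore $\|u\|_q\le1/(1-\alpha)$.

Now let $y=Av$ satisfy $(My)_{\bar S}=0$. Then $(Bv)_{\bar S}=0$, so $\|v_{\bar S}\|_q\le\beta\|v_S\|_q$. From $v_S=A_{SS}^{-1}y_S-A_{SS}^{-1}A_{S\bar S}v_{\bar S}$ we get

$$(1-\alpha\beta)\|v_S\|_q\le n\|y_S\|_\infty/(1-\alpha).$$

Finally, $\|y_{\bar S}\|_\infty\le n\|v\|_\infty\le n\max\{1,\beta\}\|v_S\|_q$. Since $y_{\bar S}=-M_{\bar S\bar S}^{-1}M_{\bar SS}y_S$, the bound follows. ∎

Consider the LCP

$$y\le0,\quad My+d\le0,\quad y\circ(My+d)=0, \tag{3.2}$$

with rational data, a P-matrix $M$, and a given integer $K\ge\max\{1,g_\infty(M)\}$. Let $y^*$ be its solution.

By Cramer's rule, we can compute an integer $\sigma\ge2$, polynomial in the input length, with the following properties. The numbers $K$, $\|M\|_\infty$, $\|M^{-1}\|_\infty$, $\|y^*\|_\infty$ and $\|My^*+d\|_\infty$ are at most $2^\sigma$. The nonzero entries of $y^*$ have modulus at least $2^{-\sigma}$.

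For $\eta>0$ and $l,u\in\mathbb R^n$, we use the penalized equations

$$My+d+\phi(y)=0,\qquad \phi_i(y):=\exp\frac{y_i-u_i}{\eta}-\exp\frac{l_i-y_i}{\eta}. \tag{3.3}$$

We do not require $l\le u$.

**Algorithm 1: Differentiable penalty method for (3.2).**

```
Set z := 0, R := 2^σ, T := 6σ, J := 128 K^3 T;
while R ≥ 2^(−σ−1) do
    η := R/(8KT);  y := z;
    (l^0, u^0) := (z + ηTe, z − ηTe);
    (l^J, u^J) := (z − Re, min{0, z + Re});
    for k = 1, ..., J do
        (l, u) := (1 − k/J)(l^0, u^0) + (k/J)(l^J, u^J);
        Replace y by its Newton iterate for (3.3), rounded
        with error at most η/(16K) in the maximum norm;
    end
    z := min{0, y};  R := R/2;
end
S := {i : z_i < −2^(−σ−1)};
Return y with y_S = −(M_SS)^(−1) d_S and all other entries zero.
```

**Lemma 3.3.** *System (3.3) has a unique root $\bar y$, with the following properties.*

(i) *Changing $l$ and $u$ by at most $\Delta$ in the maximum norm changes $\bar y$ by at most $K\Delta$.*

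(ii) *If $\|y-\bar y\|_\infty\le\eta/(4K)$, the Newton iterate $y^+$ satisfies $\|y^+-\bar y\|_\infty\le\eta/(16K)$.*

(iii) *Let $l\le y^*\le u\le0$. Let $T\ge1$ satisfy $\exp T\ge\|My^*+d\|_\infty$ and $\exp T\ge\|M^{-1}\|_\infty/\eta$. Then $\|\bar y-y^*\|_\infty\le3K\eta T$.*

*Proof.* Lemma 2.3 gives the implication

$$|v_i|\le\Delta\ \text{ whenever }\ v_i(Mv)_i>0\quad\Longrightarrow\quad\|v\|_\infty\le K\Delta. \tag{3.4}$$

Let $\Lambda$ be a nonnegative diagonal matrix and $v=(M+\Lambda)^{-1}\Lambda h$. Then $Mv=\Lambda(h-v)$, so every kept index has $|v_i|\le|h_i|$. Thus

$$\|(M+\Lambda)^{-1}\Lambda\|_\infty\le K,\qquad \|(M+\Lambda)^{-1}\|_\infty\le(1+K)\|M^{-1}\|_\infty. \tag{3.5}$$

The second bound uses $(M+\Lambda)^{-1}=(I-(M+\Lambda)^{-1}\Lambda)M^{-1}$. Hadamard's theorem now gives the unique root.

(i) Let $v$ be the difference of the two roots. If $|v_i|>\Delta$, the difference of the $i$th penalty terms has the sign of $v_i$. Then $v_i(Mv)_i<0$, and (3.4) applies.

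(ii) With $\Lambda=\nabla\phi(y)$, we have

$$y^+-\bar y=(M+\Lambda)^{-1}\big(\phi(\bar y)-\phi(y)-\Lambda(\bar y-y)\big).$$

Since $|\exp t-1-t|\le t^2$ for $|t|\le1$, the $i$th entry of the last factor has modulus at most $\Lambda_{ii}\eta/(4K)^2$. Now use (3.5).

(iii) Put $v=\bar y-y^*$ and $\nu=-(My^*+d)\ge0$, so that $Mv=\nu-\phi(\bar y)$.

If $v_i<-\eta T$, then $\bar y_i<u_i-\eta T$, and hence $(Mv)_i\ge-\exp(-T)$.

If $v_i>\eta T$, the second exponential in $\phi_i$ is at most $\exp(-T)$. The first is at least $\nu_i$, because $\nu_i>0$ forces $y_i^*=u_i=0$. Hence $(Mv)_i\le\exp(-T)$.

Let $h=\exp(-T)M^{-1}\operatorname{sgn}(v)$, so that $\|h\|_\infty\le\eta$. By the two cases above, every index with $|v_i|>\eta T$ is reversed for the vector $v-h$. So (3.4) gives $\|v-h\|_\infty\le K\eta(T+1)$, and the claim follows. ∎

**Theorem 3.4.** *Let (3.2) have rational data and a P-matrix $M$, and let $K\ge\max\{1,g_\infty(M)\}$ be a given integer. Algorithm 1 returns $y^*$ after $\mathcal O(K^3\sigma^2)$ Newton steps. It runs in time polynomial in $K$ and the input length.*

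*Proof.* We show that $\|z-y^*\|_\infty\le R$ at each test of the outer loop. This holds initially. Within a pass, let $\bar y^k$ be the root for the $k$th pair $(l,u)$. The choice $T=6\sigma$ gives

$$\exp T\ge2^{4\sigma+3}\quad\text{and}\quad\exp T\ge16T\,2^{3\sigma}. \tag{3.6}$$

For $k=0$, we have $\phi_i(y)=2\exp(T)\sinh((y_i-z_i)/\eta)$. The vector $v=\bar y^0-z$ satisfies $Mv=-(Mz+d)-\phi(\bar y^0)$, and $\|Mz+d\|_\infty\le2^{2\sigma+1}$. Every kept index therefore has $|v_i|\le\eta2^{2\sigma}\exp(-T)$. By (3.4) and (3.6), $\|\bar y^0-z\|_\infty\le\eta/(8K)$.

Each inner step moves $l$ and $u$ by at most $2R/J=\eta/(8K^2)$. By Lemma 3.3(i), an iterate within $\eta/(8K)$ of $\bar y^{k-1}$ is within $\eta/(4K)$ of $\bar y^k$. By Lemma 3.3(ii), the rounded Newton iterate is within $\eta/(8K)$ of $\bar y^k$.

At $k=J$, the assumptions of Lemma 3.3(iii) hold by the induction hypothesis and (3.6). Hence

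$$\|y-y^*\|_\infty\le3R/8+\eta/(8K)\le R/2 .$$

Taking the minimum with zero does not increase this error, which completes the induction.

After $2\sigma+2$ passes, the error is at most $2^{-\sigma-2}$. Then $S$ is the support of $y^*$, and the output is $y^*$.

In each pass the iterates stay within $2KR+\eta$ of $z$, so the arguments of the exponentials are $\mathcal O(K^2T)$ in modulus. By (3.5), polynomially many bits of these exponentials determine each step to the required accuracy. Rounding keeps the iterates of polynomial length. ∎

**Corollary 3.5.** *Fix classes with $\kappa(\mathcal A,\mathcal B)<1$. Rational affine problems (1.1) with $A\in\mathcal A$ and $B\in\mathcal B$ can be solved exactly in polynomial time.*

*Proof.* Take $q$ attaining $\kappa$. After exchanging $H$ and $F$ if necessary, $g_q(\mathcal A)<1$. Divide each $H_i$ by $A_{ii}$, which changes neither the solutions nor the gain. The substitution $y=H(x)$ gives (3.2), with $K=\mathcal O(n^2)$ by Lemma 3.2. Apply Theorem 3.4. ∎

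## 4. Hardness and Explicit Thresholds

Call a class *sign invariant* if it is closed under $A\mapsto\Sigma A\Sigma$ for diagonal matrices $\Sigma$ with entries $\pm1$.

**Theorem 4.1.** *Let $\mathcal A,\mathcal B$ be open, sign invariant classes in which rational matrices are dense. If $\kappa(\mathcal A,\mathcal B)>1$, it is NP-hard to decide whether a rational affine problem (1.1) with $A\in\mathcal A$ and $B\in\mathcal B$ has a solution.*

*Proof.* We construct one block and then couple copies of it to encode 3-SAT.

(I) *The block.* By Theorem 2.8 and Lemma 2.4(ii), some pair $A,B$ clashes at a vector $v$. Every small vector equals $Ev$ for a small symmetric $E$. By openness we may therefore assume $Av\circ Bv<0$ in every entry.

For a pure mixture $C=DA+(I-D)B$, write $\hat C=(I-D)A+DB$. Consider the determinants of all such $C$, and of all matrices obtained from $C$ by replacing row $j$ with row $i\ne j$ of $\hat C$. Each is a nonzero polynomial in symmetric perturbations $(E,E')$ of $(A,B)$. Indeed, its top-degree part is nonzero at $E=E'=I$ in the first case, and at $E=I$, $E'=I+e_ie_j^T+e_je_i^T$ in the second, where $e_i$ is the $i$th coordinate vector. So we may assume that all these determinants are nonzero, and then that $A$ and $B$ are rational.

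Some mixture is singular, and its determinant is a convex combination of the determinants of the pure mixtures. Hence two pure mixtures that differ in a single row have determinants of opposite signs. After a permutation, this is row $1$.

Let $C$ be one of the two, and put $M=\hat CC^{-1}$. By Cramer's rule, $M_{11}<0$ and $M_{1j}\ne0$ for all $j$. By sign invariance we may assume that the whole first row of $M$ is negative. Put $\gamma=-M_{11}$ and $Y=D-M(I-D)$. Since $Y_{11}\in\{1,\gamma\}$, there is a rational matrix $E_0$ with $(YE_0C^{-1})_{11}=\gamma$.

(II) *The instance.* Write a 3-SAT formula with $k$ variables and $m$ clauses as $Wz\ge c$, $z\in\{0,1\}^k$. Each row of $W$ has at most three nonzero entries, equal to $\pm1$, and $c_j\in\{-2,-1,0,1\}$. Put $N=k+m$, which we may make large by repeating clauses. All constants below depend only on the block.

Let $\mathbf E$ be the symmetric matrix with $N\times N$ blocks whose block $(k+j,i)$ is $W_{ji}E_0$, whose block $(i,k+j)$ is its transpose, and whose other blocks vanish. Set

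$$\mathbf A=A^{\oplus N},\qquad \mathbf B=B^{\oplus N}+N^{-4}\mathbf E .$$

The entries of $\mathbf E$ have absolute sum $\mathcal O(N)$, so $\mathbf B\in\mathcal B$ for large $N$.

Form $\mathbf C$ and $\hat{\mathbf C}$ from this pair using $D^{\oplus N}$. Then $\hat{\mathbf C}-M^{\oplus N}\mathbf C=N^{-4}Y^{\oplus N}\mathbf E$. In the norm $\|\cdot\|_\infty$, it follows that

$$\mathbf M:=\hat{\mathbf C}\mathbf C^{-1}=M^{\oplus N}+N^{-4}Y^{\oplus N}\mathbf E\,(C^{-1})^{\oplus N}+\mathcal O(N^{-6}), \tag{4.1}$$

where the middle term is $\mathcal O(N^{-3})$.

Call the first coordinate of each block *leading*. Define a vector $h$ whose leading entry is $\gamma$ in block $i\le k$ and $\gamma N^{-4}(\frac12-c_j)$ in block $k+j$. All its other entries are $N^2$. Choose $a,b$ so that the two complementary mixtures of $H$ and $F$ are $\mathbf Cx$ and $\hat{\mathbf C}x-h$. With $u=-\mathbf Cx$, problem (1.1) becomes

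$$u\ge0,\quad w:=\mathbf Mu+h\ge0,\quad u\circ w=0. \tag{4.2}$$

Let $u_{[i]}$ and $w_{[i]}$ denote the leading entries in block $i$. If $u$ is supported on the leading coordinates and $\|u\|_\infty=\mathcal O(N)$, then (4.1) gives

$$w_{[i]}=\gamma(1-u_{[i]})+\mathcal O(N^{-2}),\qquad i\le k, \tag{4.3}$$

$$w_{[k+j]}=-\gamma u_{[k+j]}+\gamma N^{-4}\Big(\sum_iW_{ji}u_{[i]}-c_j+\tfrac12+\mathcal O(N^{-1})\Big). \tag{4.4}$$

(III) *A solution gives a satisfying assignment.* Let $u$ solve (4.2). The first row of $M$ is negative, so summing the leading entries of $w\ge0$ gives $\|u\|_1=\mathcal O(N)$. The other entries of $w$ are then $N^2-\mathcal O(N)>0$. Hence $u$ is supported on the leading coordinates.

By (4.3) and complementarity, $u_{[i]}=z_i+\mathcal O(N^{-2})$ for some $z\in\{0,1\}^k$. By (4.4), $(Wz)_j-c_j\ge-\frac12-\mathcal O(N^{-1})$. The left side is an integer, so $Wz\ge c$.

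(IV) *A satisfying assignment gives a solution.* Let $Wz\ge c$, and let $S$ consist of the leading coordinates of the blocks with $z_i=1$. Since $\mathbf M_{SS}=-\gamma I+\mathcal O(N^{-3})$, the equations $w_S=0$ and $u_{\bar S}=0$ give $u_S=e+\mathcal O(N^{-3})>0$. The remaining entries of $w$ are positive by (4.3), (4.4) and the choice of $h$. Thus $u$ solves (4.2). ∎

We finish with the usual hypotheses, listed in Table 4.1, where $0<\mu<L$ and $0<\ell<1$. Class (M) describes strongly monotone Lipschitz maps, (G) gradients of strongly convex smooth functions, and (C) maps $x-\Phi(x)$ with a contraction $\Phi$. Each is an open, sign invariant class with dense rational members, and each comes with an angle $\theta\in(0,\pi/2)$.

**Table 4.1: Standard hypotheses and their angles.**

| Class | Condition on the Jacobian $A$ | $\sin\theta$ |
|---|---|---|
| (M) | $v^TAv>\mu v^Tv$ for $v\ne0$, and $\Vert A\Vert_2<L$ | $\sqrt{1-\mu^2/L^2}$ |
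| (G) | $A$ symmetric with eigenvalues in $(\mu,L)$ | $(L-\mu)/(L+\mu)$ |
| (C) | $\Vert I-A\Vert_2<\ell$ | $\ell$ |

**Corollary 4.2.** *For two classes from Table 4.1 with angles $\theta_H$ and $\theta_F$, we have $\kappa=\tan\theta_H\tan\theta_F$. Hence all affine problems are uniquely solvable if $\theta_H+\theta_F\le\pi/2$. Otherwise uniqueness fails and deciding solvability is NP-hard.*

*Proof.* In the three cases, $\|I-sA\|_2\le\sin\theta$ with $s=\mu/L^2$, $s=2/(L+\mu)$ and $s=1$, respectively. At a reversed index, $|v_i-s(Av)_i|\ge|v_i|$. So $\|v^{\rm r}\|_2\le\sin\theta\,\|v\|_2$, and Lemma 2.3 gives $g_2\le\tan\theta$.

Put $t=\tan\theta$ and $\lambda=2\mu L/(\mu+L)$. The matrices

$$\mu\begin{pmatrix}1&-t\\t&1\end{pmatrix},\qquad\begin{pmatrix}\lambda&\lambda t\\\lambda t&\mu+L-\lambda\end{pmatrix},\qquad\cos^2\theta\begin{pmatrix}1&-t\\t&1\end{pmatrix}$$

are limits of members of (M), (G) and (C), respectively. Each has $|A_{12}|/A_{11}=t$, so $g_q\ge\tan\theta$ for every $q$. This gives the value of $\kappa$, and Theorems 2.9 and 4.1 give the rest. ∎

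When both functions are of type (M) with the same constants, the threshold is $L/\mu=\sqrt2$. When both are of type (G), it is $L/\mu=3+2\sqrt2$. For $H$ of type (C), it is $\ell=\mu/L$ when $F$ is of type (M), and $\ell=2\sqrt{\mu L}/(\mu+L)$ when $F$ is of type (G). The last two are the uniqueness thresholds of [12] and [18]. Corollary 4.2 shows that the ICP becomes NP-hard immediately beyond them.

For general open classes with $\kappa=1$, we have proved unique solvability but no polynomial bound. Two classes of strictly row diagonally dominant matrices lie on this boundary. That case reduces to a contraction in the maximum norm, for which polynomial algorithms have recently been announced; see [6]. Whether the whole boundary is tractable remains open.
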